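\documentclass[aps,pre]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\smean}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Amplitude and coherence of noise-driven oscillations\\in passive neurons with independent Poisson synaptic input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cortical neurons integrate an incessant stream of irregular synaptic input. This paper asks whether a cell without voltage-gated channels can turn such input into a rhythm. The conductance-based cable equations are treated without approximation on an arbitrary finite network of compartments. Synapses are activated by independent Poisson processes, and each acts on one compartment through a unimodal conductance transient of any strength and duration. I prove that (i) the power of the membrane potential in a frequency band of relative half-width $1/Q \le 1/2$ is at most $K \Delta^2 (\ln Q)^3/Q$, where $\Delta$ is the range of the reversal potentials and $K$ is a universal constant; (ii) up to the logarithm, networks with loops attain this bound with a spectral line that carries a quarter of the variance; (iii) if all synaptic reversal potentials lie at the two ends of the range, the potential is never anticorrelated and added inhibition never raises it; (iv) with a third, shunting reversal potential and unrestricted synaptic parameters, two compartments suffice to approximate, after magnification of the amplitude, every stationary process with continuous paths, including a pure sinusoid.
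\end{abstract}

\maketitle

\section{Introduction}

In the active cortex, thousands of synapses open and close on every neuron, and their summed conductance can exceed that of the resting membrane \cite{Destexhe03}. The resulting subthreshold potential is mostly irregular, but at times it is rhythmic. A rhythm is usually ascribed either to the input or to resonant voltage-gated currents, the passive membrane being regarded as a low-pass filter \cite{Hutcheon00,Richardson03}. This reasoning is incomplete. Synaptic conductances multiply the potential, so the input modulates the very filter through which it passes.

Hillenbrand \cite{Hillenbrand02} proposed that this feedback alone can generate oscillations. He summed postsynaptic potentials (PSPs) of fixed shape, each scaled by the driving force at its onset. For dense Poisson input with varied reversal potentials he found sustained oscillations, whose coherence grows with the input rate while their amplitude stays finite. He also found that hyperpolarizing input can promote threshold crossings. His model has neither spatial extent nor interaction between conductances, and he suggested that the oscillations are generic and become waves in extended cells.

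In this paper, I take up the question for the cable equations themselves, with independent Poisson inputs and unimodal conductance transients. It turns out that noise-driven oscillations exist and can be arbitrarily coherent, but that coherence must be paid for in amplitude. Let $\Delta$ be the range of the reversal potentials, and say that the potential oscillates with coherence $Q$ if at least a quarter of its variance lies in a band of relative half-width $1/Q$. Over all passive networks, the largest amplitude of such an oscillation is of order $\Delta/\sqrt{Q}$ for large $Q$, up to logarithms. The upper bound holds for every morphology and all synaptic strengths, time scales, and rates (Theorem \ref{th_bound}). The networks that match it contain loops (Theorem \ref{th_sharp}). Whether a narrow band can hold nearly {\em all} of the variance depends on the reversal potentials. It cannot if synapses reverse only at the two ends of the range (Theorem \ref{th_two}). If shunting synapses are admitted as well, a suitably designed cell with two compartments can imitate any continuous stationary signal at small amplitude (Theorem \ref{th_three}).

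\section{Modeling the passive neuron\label{model}}

Following Rall \cite{Rall64}, I represent the membrane by a finite connected network of compartments $x$ with capacitances $c_x > 0$. It may be a dendritic tree or contain loops, as gap junctions would create. All conductances are divided by the capacitance of the compartment on which they act. The axial couplings $q_{xy} \ge 0$ then obey the reciprocity relation
\begin{equation}
\label{recip}
c_x \, q_{xy} = c_y \, q_{yx} \ .
\end{equation}
Compartment $x$ has a leak $\ell_x > 0$ with reversal potential $s^{\rm L}_x$.

There are finitely many synapses $k$. Synapse $k$ sits on compartment $y_k$, has reversal potential $s_k$, and answers an input at time $r$ with the conductance $h_k(t - r)$. The waveform $h_k$ is nonnegative, bounded, integrable, and zero for negative arguments. It is {\em unimodal}, that is, nondecreasing up to some time and nonincreasing afterwards. Rectangular pulses, exponentials, alpha functions, and differences of two exponentials are all of this kind.

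Inputs arrive as independent Poisson processes of constant rates $\lambda_k$. The set $\eta$ of all inputs $z = (k,r)$ is thus a Poisson process with intensity $m(dz) = \lambda_k \, dr$. The potentials obey
\begin{equation}
\label{cable}
\frac{d}{dt} V_x = \sum_y q_{xy} \, (V_y - V_x) + \ell_x \, (s^{\rm L}_x - V_x) + \sum_{(k,r) \in \eta : \, y_k = x} h_k(t - r) \, (s_k - V_x) \ .
\end{equation}
Any system with these properties will be called a {\em passive cell}. Let $[s_-,s_+]$ be the smallest interval containing all $s_k$ and $s^{\rm L}_x$, and let $\Delta := s_+ - s_-$.

Equation (\ref{cable}) has a unique solution $V_x(t) = V_x(t;\eta)$ that is bounded for all times; see Sec.\ \ref{Markov}. It is stationary. With angular brackets for averages over the input, its covariance and power spectrum $\mu_x$ are defined by
\begin{equation}
C_{xx'}(t) := \mean{V_x(0) V_{x'}(t)} - \mean{V_x} \mean{V_{x'}} \ , \quad
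C_{xx}(t) = \int_{[0,\infty)} \cos(\xi t) \, \mu_x(d\xi) \ .
\end{equation}
For $\omega > 0$ and $Q \ge 2$, the {\em band power}
\begin{equation}
P_x(\omega,Q) := \mu_x\big( [\omega - \omega/Q , \, \omega + \omega/Q] \big)
\end{equation}
is the part of the variance that stays in phase with frequency $\omega$ for a number of cycles of order $Q$.

\section{Analysis and results}

Equation (\ref{cable}) has no small parameter, and we are after statements that hold uniformly in all of its coefficients. We therefore make no attempt to calculate the covariance. Instead, we express the potential by a Markov chain on the compartments and prove a deterministic fact: the potential cannot depend in a strongly oscillatory way on the arrival time of any single input. Poisson statistics then carries this fact over to the covariance. The last three subsections explore what remains possible within the resulting bound.

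\subsection{Markov formulation of the cable equations\label{Markov}}

Fix $\eta$, $x$, and $t$. Let $X_v$, $v \ge 0$, be a walker that starts at $x$ and jumps at the rates $q_{xy}$. Its time $v$ corresponds to the physical time $t - v$. Given its path, we place {\em marks} on the $v$ axis by independent Poisson processes. The leak produces marks of value $s^{\rm L}_{X_v}$ at rate $\ell_{X_v}$. Each input $z = (k,r) \in \eta$ produces marks of value $s_k$ at rate $H_z'(v)$, where
\begin{equation}
H_z(v) := \int_0^v dv' \, h_k(t - v' - r) \, \one\{X_{v'} = y_k\} \ .
\end{equation}
The marks do not affect the walker. Let $\zeta$ be the time and $Z$ the value of the first mark. We write $\E$ and $\Prob$ for averages and probabilities over walker and marks. Then
\begin{equation}
\label{FK}
V_x(t;\eta) = \E \, Z \in [s_-,s_+] \ .
\end{equation}
This is the Feynman-Kac formula; for path representations in dendrites, see \cite{Abbott91}. Indeed, the summed conductances are almost surely locally integrable, and conditioning on the first jump or mark shows that $\E Z$ solves the integral form of Eq.\ (\ref{cable}). The difference of two solutions decays at least at the rate $\ell := \min_x \ell_x$, so there is no other bounded solution.

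An additional input $z = (k,r)$ changes the outcome only if it places a mark before $\zeta$. Hence
\begin{equation}
\label{add}
D_z V_x(t;\eta) := V_x(t;\eta + z) - V_x(t;\eta) = \E\left[ (s_k - Z) \left( 1 - e^{-H_z(\zeta)} \right) \right] \ .
\end{equation}
Whatever the path, $\zeta > v$ has probability at most $e^{-\ell v}$. Therefore
\begin{equation}
\label{domin}
|D_z V_x(t;\eta)| \le \Delta \int_0^\infty dv \, e^{-\ell v} \, h_k(t - v - r) \ .
\end{equation}
The right side is independent of $\eta$ and integrable with respect to $m(dz)$.

\subsection{Timing of a single input\label{timing}}

We now keep $\eta$ fixed and vary the arrival time of one additional input at synapse $k$. Put $t = 0$ and $y := y_k$. Let $h_k$ peak at $v_*$ and set $h(v) := h_k(v_* - v)$, which is nondecreasing for $v < 0$ and nonincreasing for $v > 0$. For the arrival time $r = -u - v_*$, Eq.\ (\ref{add}) gives
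\begin{equation}
\phi(u) := V_x(0;\eta + (k,r)) - s_k = \E\left[ (Z - s_k) \, e^{-H(u;[0,\zeta))} \right] \ , \quad
H(u;A) := \int_A dv \, h(v - u) \, \one\{X_v = y\} \ .
\end{equation}
Throughout this subsection, marks are those of the leak and of $\eta$.

Consider a grid of $n$ steps of length $\delta$ on the $u$ axis, where $n \ge 2$ is a power of two. It covers an interval $J$, which we halve repeatedly into half-open dyadic intervals $I$, down to single steps. Let $\TV_I(f)$ be the sum of the absolute increments of $f$ over the grid steps in $I$. We want to bound $\TV_J(\phi)$.

The argument rests on a property of the walker alone. Let $p(T)$ be the probability of being at $y$ a time $T$ after starting there, and let $\rho(T) := p(T/2)/p(T)$. A {\em bridge} of duration $T$ is the walker conditioned to start and end at $y$. Let $b(u)$ be the mean of $e^{-H(u;A)}$ for a bridge on a time interval $A$ of length $T \le n \delta$. It is shown in the Appendix that, for any position of $A$,
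\begin{equation}
\label{bridge}
\TV_J(b) \le 7 + 27 \ln n + \frac{4 \rho(T)}{n} \ .
\end{equation}
This is where reciprocity enters.

The difficulty is that the other inputs vary in time without any regularity. We shall remove their marks from the neighborhood of $u$, one scale after another. For a dyadic interval $I$, let $\sigma_I$ and $\tau_I$ be the infimum and supremum of the times in $I$ at which the walker is at $y$. Put $A_I := [\sigma_I,\tau_I)$ and $\rho_I := \rho(\tau_I - \sigma_I)$. If there is no such visit, put $A_I := \emptyset$ and $\rho_I := 1$. Let ${\cal G}_I$ be the $\sigma$-field generated by $A_I$ and by the path and the marks outside $A_I$. By the first-entrance and last-exit decomposition of a Markov chain, the path on $A_I$ is a bridge when conditioned on ${\cal G}_I$. The outside marks do not change this, since their rates depend only on the outside path.

We first check that
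\begin{equation}
\label{rho}
\E \, \rho_I \le 2 \ .
\end{equation}
Condition on $\sigma_I$ and let $R$ be its distance from the right end of $I$. Let $\bar\nu(l)$ be the rate at which the walker leaves $y$ on excursions longer than $l$. The duration $T = \tau_I - \sigma_I$ has an atom $p(R)$ at $R$ and the density $p(T) \bar\nu(R - T)$ below $R$. In particular, $\int_0^R dT \, p(T) \bar\nu(R - T) = 1 - p(R)$ for every $R$. As $\bar\nu$ is nonincreasing, the conditional mean of $\rho_I$ is
\begin{equation}
p(R/2) + 2 \int_0^{R/2} dv \, p(v) \, \bar\nu(R - 2v) \le p(R/2) + 2 \int_0^{R/2} dv \, p(v) \, \bar\nu(R/2 - v) \le 2 \ .
\end{equation}

Now let $\zeta_I$ and $Z_I$ be the time and value of the first mark {\em outside} $A_I$, and define
\begin{equation}
Y_I(u) := (Z_I - s_k) \, e^{-H(u;[0,\zeta_I))} \ , \quad \phi_I(u) := \E \, Y_I(u) \ .
\end{equation}
For $I \ne J$, let $I'$ be the dyadic interval of which $I$ is a half. Then $A_I \subset A_{I'}$. Hence $(\zeta_I,Z_I)$ and $(\zeta_{I'},Z_{I'})$ are both ${\cal G}_I$-measurable, and neither time lies in $A_I$.

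Accordingly, each of $\E[Y_I(u)|{\cal G}_I]$ and $\E[Y_{I'}(u)|{\cal G}_I]$ is a constant of modulus at most $\Delta$ times at most three factors with values in $[0,1]$. They come from the visits to $y$ before $I$, from the bridge, and from the visits after $I$. By unimodality of $h$, the first and last factors are monotone for $u$ in the closure of $I$. The variation of such a product is at most the sum of the variations. By Eq.\ (\ref{bridge}), both conditional means thus obey
\begin{equation}
\label{cond_TV}
\TV_I \le \Delta \left( L + \frac{4 \rho_I}{n} \right) \ , \quad L := 9 + 27 \ln n \ .
\end{equation}
The same applies to $\E[Y_J(u)|{\cal G}_J]$, so that $\TV_J(\phi_J) \le \Delta (L + 8/n)$.

The functions $Y_I$ and $Y_{I'}$ coincide except on the ${\cal G}_I$-measurable event $\zeta_I \ne \zeta_{I'}$. This event requires $\zeta \in I'$, because otherwise $\zeta_I = \zeta_{I'} = \zeta$. Equations (\ref{rho}) and (\ref{cond_TV}) yield
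\begin{equation}
\label{scale}
\TV_I(\phi_I - \phi_{I'}) \le 2 \Delta \left[ L \, \Prob(\zeta \in I') + \frac{8}{n} \right] \ .
\end{equation}
If $I$ is a single step, we have similarly $\TV_I(\phi - \phi_I) \le 4 \Delta \, \Prob(\zeta \in I)$.

On each step, we write $\phi$ as a telescoping sum over the dyadic intervals that contain the step. There are $\log_2 n$ generations of intervals $I \ne J$ and fewer than $2n$ such intervals in all. In each generation, the probabilities in Eq.\ (\ref{scale}) add up to at most 2. Consequently
\begin{equation}
\TV_J(\phi) \le \Delta \left[ (4 \log_2 n + 1) \, L + 40 \right] \ .
\end{equation}
Any grid can be extended until its number of steps is a power of two. We have obtained the following.

\begin{lemma}
\label{lem_timing}
There is a universal constant $K_1$ such that, for every passive cell, every fixed input $\eta$ with locally integrable conductances, and all $x$, $k$, $r$, $\delta > 0$, and $n \ge 2$,
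\begin{equation}
\sum_{j=0}^{n-1} \Big| V_x\big(0;\eta + (k,r - j \delta - \delta)\big) - V_x\big(0;\eta + (k,r - j \delta)\big) \Big| \le K_1 \, \Delta \, (\ln n)^2 \ .
\end{equation}
\end{lemma}

\subsection{Covariance and power spectrum of the membrane potential\label{spectrum}}

Observing the potential later by $\delta$ is the same as advancing every input $z = (k,r)$ to $z^- := (k,r - \delta)$. To reduce this to shifts of single inputs, let $\eta^\alpha$ arise from $\eta$ by advancing each input independently with probability $\alpha$. The process $\eta^\alpha$ has the same law as $\eta$. As $\alpha$ runs from 0 to 1, the mean $\smean{V_x(0;\eta) V_{x'}(t;\eta^\alpha)}$ changes by $C_{xx'}(t + \delta) - C_{xx'}(t)$.

We use the perturbation formula for Poisson processes \cite{Last17}. If a Poisson process $\pi_\alpha$ has the finite intensity $(1 - \alpha) m_0 + \alpha m_1$ and $\Phi$ is bounded and measurable, then
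\begin{equation}
\frac{d}{d\alpha} \mean{\Phi(\pi_\alpha)} = \int (m_1 - m_0)(dz) \, \mean{\Phi(\pi_\alpha + z) - \Phi(\pi_\alpha)} \ .
\end{equation}
We apply it to the inputs with $|r| \le R$, labeled as unmoved ($m_0$) or advanced ($m_1$), and let $R \to \infty$. By Eq.\ (\ref{domin}), the potentials converge and the integrand is dominated. The result is
\begin{eqnarray}
\label{interp}
C_{xx'}(t + \delta) - C_{xx'}(t) & = & \int_0^1 d\alpha \int m(dz) \, \mean{V_x(0;\eta + z) \, N_z(t)} \ , \\
N_z(t) & := & V_{x'}(t;\eta^\alpha + z^-) - V_{x'}(t;\eta^\alpha + z) \ .
\end{eqnarray}
Now $N_z = D_{z^-} V_{x'} - D_z V_{x'}$ is the difference of two translates of an $m$-integrable function. Thus $\int m(dz) \, N_z(t) = 0$ in every realization, and we may replace $V_x(0;\eta + z)$ in Eq.\ (\ref{interp}) by $D_z V_x(0;\eta)$. With $t_j := t + j \delta$, it follows that
\begin{equation}
\label{sum_C}
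\sum_{j=0}^{n-1} |C_{xx'}(t_{j+1}) - C_{xx'}(t_j)| \le n \Delta \int_0^1 d\alpha \int m(dz) \, \mean{|D_z V_x(0;\eta)| \, \bar N_z} \ , \quad
\bar N_z := \frac{1}{n \Delta} \sum_{j=0}^{n-1} |N_z(t_j)| \ .
\end{equation}

Clearly $0 \le \bar N_z \le 1$. By stationarity of $\eta^\alpha$, we can move the observation time to zero in each mean $\smean{|N_z(t_j)|}$. The additional input then arrives at $r - t_j - \delta$ or $r - t_j$, and Lemma \ref{lem_timing} gives
\begin{equation}
\mean{\bar N_z} \le \varepsilon := K_1 (\ln n)^2 / n \ .
\end{equation}

The two factors in Eq.\ (\ref{sum_C}) are not independent. To separate them, we use the walker for $V_x(0)$. Given its path, $\zeta > v$ has probability at most $e^{-\Omega(v)}$, with $\Omega(v) := \sum_{z' \in \eta} H_{z'}(v)$. Equation (\ref{add}) implies
\begin{equation}
|D_z V_x(0;\eta)| \le \Delta \, \E \int_0^\infty dv \, H_z'(v) \, e^{-H_z(v)} \, e^{-\Omega(v)} \ .
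\end{equation}
For a fixed path, the Laplace functional of the Poisson process is
\begin{equation}
\smean{e^{-\Omega(v)}} = e^{-\Lambda(v)} \ , \quad \Lambda(v) := \int m(dz) \left( 1 - e^{-H_z(v)} \right) \ .
\end{equation}
Hence $\smean{e^{-\Omega(v)} \bar N_z} \le \min(e^{-\Lambda(v)},\varepsilon)$ for all $z$ and $\alpha$. The remaining integral over $z$ is $\int m(dz) \, H_z' e^{-H_z} = \Lambda'(v)$. We can therefore use $\Lambda$ as the variable of integration, whereupon all reference to the cell disappears:
\begin{equation}
\label{TV_C}
\sum_{j=0}^{n-1} |C_{xx'}(t_{j+1}) - C_{xx'}(t_j)| \le n \Delta^2 \int_0^\infty d\Lambda \, \min\left( e^{-\Lambda},\varepsilon \right) \le \Delta^2 \left[ K_1 (\ln n)^3 + 1 \right] \ .
\end{equation}
In the last step, the integral was split at $\Lambda = \ln n$.

To pass to the spectrum, take $\delta = \pi/\omega$ and let $n$ be the largest even integer not above $Q$, so that $n \ge Q/2$. Consider $\Sigma := \sum_{j=0}^{n-1} (-1)^j V_x(j \delta)$. Pairing successive terms shows that the covariance of $\Sigma$ with each $V_x(i \delta)$ is bounded in modulus by the right side of Eq.\ (\ref{TV_C}). Thus ${\rm var}(\Sigma) \le n \Delta^2 [K_1 (\ln n)^3 + 1]$. On the other hand, with $\theta := \pi (\xi/\omega - 1)$,
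\begin{equation}
{\rm var}(\Sigma) = \int \frac{\sin^2(n \theta/2)}{\sin^2(\theta/2)} \, \mu_x(d\xi) \ge \left( \frac{2n}{\pi} \right)^2 P_x(\omega,Q) \ ,
\end{equation}
since $|n \theta| \le \pi$ within the band. This proves the main result.

\begin{theorem}
\label{th_bound}
There is a universal constant $K$ with the following property. In every passive cell as defined in Sec.\ \ref{model}, for all compartments $x$, $x'$ and all $t$, $\delta > 0$, $n \ge 2$,
\begin{equation}
\label{main_C}
\sum_{j=0}^{n-1} \big| C_{xx'}(t + j \delta + \delta) - C_{xx'}(t + j \delta) \big| \le K \, \Delta^2 \, (\ln n)^3 \ .
\end{equation}
For all $\omega > 0$ and $Q \ge 2$,
\begin{equation}
\label{main_P}
P_x(\omega,Q) \le K \, \Delta^2 \, \frac{(\ln Q)^3}{Q} \ .
\end{equation}
\end{theorem}

The constant does not depend on the number or size of the compartments. Inequality (\ref{main_C}) therefore carries over to any continuum limit in which the covariances converge.

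\subsection{Two reversal potentials\label{two}}

A further restriction, this time elementary, holds if every $s_k$ equals $s_+$ or $s_-$. This is the customary model of excitation and hyperpolarizing inhibition, with the resting potential in between. By Eq.\ (\ref{add}), an input with $s_k = s_+$ can then only raise, and an input with $s_k = s_-$ only lower, the potential at any place and time. By Eq.\ (\ref{domin}), this extends to the addition of a whole Poisson train.

The Harris-FKG inequality \cite{Harris60,Last17} states that two bounded functions of a Poisson process have nonnegative covariance if both increase when points are added in a given set and decrease when points are added in its complement. Thus $C_{xx'}(t) \ge 0$. At half a period, this gives
\begin{equation}
0 \le C_{xx}(\pi/\omega) \le -P_x(\omega,Q) \cos(\pi/Q) + \left[ {\rm var}(V_x) - P_x(\omega,Q) \right] \ .
\end{equation}

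\begin{theorem}
\label{th_two}
Let all synaptic reversal potentials of a passive cell equal $s_-$ or $s_+$. Then $C_{xx'}(t) \ge 0$ for all $x$, $x'$, $t$, and
\begin{equation}
P_x(\omega,Q) \le \frac{{\rm var}(V_x)}{1 + \cos(\pi/Q)} \ .
\end{equation}
Adding inputs with reversal potential $s_-$ never raises the potential, at any place or time.
\end{theorem}

A narrow band can hence hold at most about half of the variance.

\subsection{Noise-driven oscillations of maximal amplitude\label{sharp}}

We next show that the power of $Q$ in Eq.\ (\ref{main_P}) is optimal, even among cells with a prominent spectral line. Take a single compartment $0$ with $\ell_0 = 1$ and $s^{\rm L}_0 = 0$. Give it one synapse of reversal potential 1 and rate 1, with waveform $\one_{[0,1]}$.

For $t > 1$, deleting all inputs that arrive before time 0 changes $V_0(t)$ by at most $e^{1-t}$ and makes it independent of $V_0(0)$. So $C_{00}$ is integrable, and $S(\xi) := \int dt \, e^{-i \xi t} C_{00}(t)$ is bounded and continuous. As $V_0$ is not constant, Theorem \ref{th_two} gives $S(0) > 0$. Fix $\omega > 0$ such that $S(\omega) \ge 0.9 \, S(0)$.

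Now convolve $V_0$ with the probability density
\begin{equation}
\chi(t) := \frac{1 + \cos(\omega t)}{T} \, \one\{0 \le t \le T\} \ , \quad T := \frac{2 \pi}{\omega} \lceil 3 Q \rceil \ .
\end{equation}
The result has the two-sided spectral density $S |\hat\chi|^2 / 2\pi$. Up to cross terms whose $L^1$ norm vanishes as $Q \to \infty$, the function $T |\hat\chi|^2 / 2\pi$ is a sum of Fej\'er kernels of masses $1$, $1/4$, $1/4$ centered at $0$, $\omega$, $-\omega$. The fraction of each kernel that lies farther than $\omega/Q \ge 6\pi/T$ from its center is at most $2/(3\pi^2) < 0.1$. Therefore the filtered signal obeys
\begin{equation}
\label{comb}
\lim_{Q \to \infty} T \, {\rm var}(\chi * V_0) = S(0) + \frac{S(\omega)}{2} \ , \quad
\liminf_{Q \to \infty} T \, P(\omega,Q) \ge 0.45 \, S(\omega) \ .
\end{equation}
The ratio of the second quantity to the first is at least $0.405/1.45 > 1/4$.

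It remains to build the filter from passive membrane. Attach to compartment $0$ a chain $1,\ldots,N$ and an output compartment $o$, with capacitances $c_j = \epsilon^j$ and $c_o = \epsilon^{N+1}$. Let
\begin{equation}
q_{j,j-1} = \kappa \ , \quad q_{oj} = \kappa w_j \ , \quad w_j := \int_{j/\kappa}^{(j+1)/\kappa} dt \, \chi(t) \ , \quad N := \lceil \kappa T \rceil \ .
\end{equation}
The new compartments have no synapses and a leak $\epsilon$ that reverses at 0. By Eq.\ (\ref{recip}), all reverse couplings are $O(\epsilon)$. As $\epsilon \to 0$, the potential $V_o$ thus converges uniformly to $\chi_\kappa * V_0$, where $\chi_\kappa$ is the mixture, with weights $w_j$, of the gamma densities of shape $j + 1$ and rate $\kappa$. As $\kappa \to \infty$, $\chi_\kappa$ converges weakly to $\chi$. Since $V_0$ is bounded and continuous, $\chi_\kappa * V_0$ converges to $\chi * V_0$ in mean square. Variances and band powers converge under both limits, because $\sqrt{P}$ is a seminorm on jointly stationary signals that is bounded by the standard deviation. Rescaling time and potential, we arrive at the following.

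\begin{theorem}
\label{th_sharp}
There are constants $K_0 > 0$ and $Q_0$ such that, for all $Q \ge Q_0$, $\omega > 0$, and $\Delta > 0$, some passive cell with loops has a compartment $o$ with
\begin{equation}
P_o(\omega,Q) \ge K_0 \, \frac{\Delta^2}{Q} \quad \mbox{and} \quad P_o(\omega,Q) \ge \frac{1}{4} \, {\rm var}(V_o) \ .
\end{equation}
\end{theorem}

A band power of order $\Delta^2/Q$ without a spectral line is already present in the isolated compartment $0$. The power of $Q$ in Eq.\ (\ref{main_P}) is thus optimal for trees as well.

\subsection{Shunting inhibition\label{three}}

Now admit a third reversal potential $s_0$ strictly between $s_-$ and $s_+$, and measure potentials from $s_0 = 0$. We shall see that the constraints on the covariance in Theorem \ref{th_two} then fail completely.

Consider a dendrite $d$ and a soma $o$ of equal capacitance, with
\begin{eqnarray}
\frac{d}{dt} V_d & = & M \Big[ \sum_j g_j(t/\epsilon) \, (s_j - V_d) - g(t) \, V_d \Big] + \kappa \, (V_o - V_d) - \frac{V_d}{M} \ , \\
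\frac{d}{dt} V_o & = & \kappa \, (V_d - V_o) - \frac{V_o}{M} \ .
\end{eqnarray}
The slow shunt $g$ is shot noise with waveform $e^{-t}$ and rate $\lambda$. The finitely many $g_j$ are shot noises with waveforms $B_j e^{-t}$ and rates $a w_j$, and $s_j \in \{s_-,s_+\}$. For all positive values of the parameters, this is a passive cell with exponential waveforms.

Let $\Psi Y(t) := \int_0^\infty dv \, \kappa e^{-\kappa v} Y(t - v)$, so that $V_o = \Psi V_d + O(1/M)$ uniformly. Note that $\sup_{|t| \le T} |\Psi Y(t)| \le e^{2 \kappa T} \, \Psi|Y|(T)$. If jointly stationary signals converge in mean square at one time, their images under $\Psi$ hence converge in mean square uniformly on compact time intervals. We take several limits in succession.

First, let $M \to \infty$. Near a fixed time, the conductances are almost surely continuous and $g$ is positive. As the potentials are bounded, $V_d(t)$ converges almost surely and in mean square to
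\begin{equation}
W_\epsilon(t) := \frac{\sum_j s_j \, g_j(t/\epsilon)}{\sum_j g_j(t/\epsilon) + g(t)} \ .
\end{equation}

Second, let $\epsilon \to 0$. Write $F[g(t)]$ for the mean of $W_\epsilon(t)$ given the process $g$. The fast conductances at two distinct times become independent, so the conditional covariance of $W_\epsilon$ at these times tends to zero. By bounded convergence, $\Psi W_\epsilon(t) \to \Psi F(g)(t)$ in mean square. Both sides have Lipschitz constant at most $\kappa \Delta$, and the convergence is again uniform on compact intervals.

Third, let $a \to 0$. Put $\Gamma := \sum_j g_j(0)$, which has mean $O(a)$. The Mecke formula $\smean{\sum_{z \in \eta} \Phi(z,\eta)} = \int m(dz) \smean{\Phi(z,\eta + z)}$ \cite{Last17} yields
\begin{equation}
\label{basis}
\frac{F(g)}{a} = \sum_j w_j s_j \int_0^\infty dv \mean{\frac{B_j e^{-v}}{B_j e^{-v} + \Gamma + g}} \ \longrightarrow \ f(g) := \sum_j w_j s_j \ln\left( 1 + \frac{B_j}{g} \right) \ .
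\end{equation}
The modulus of the left side is at most $\sum_j w_j |s_j| \ln(1 + B_j/g)$. At $g = g(0)$ this bound is square integrable, since $-\ln g(0)$ is at most the exponentially distributed time since the last shunting input. Thus $\Psi f(g)$ is a limit of magnified somatic potentials $V_o/a$.

Because $s_- < 0 < s_+$, the coefficients $w_j s_j$ in Eq.\ (\ref{basis}) can have either sign and any size. Difference quotients with respect to $B$ approximate $1/(g + B)$ uniformly in $g > 0$. By partial fractions, the closed span of the functions $1/(g + B)$ is an algebra. By the Stone-Weierstrass theorem, it contains every continuous function of compact support in $(0,\infty)$. Truncation and bounded convergence then show that $\Psi f(g)$ is such a limit for {\em every} bounded continuous $f$ on $(0,\infty)$.

Fourth, choose $f(g) = \varphi(-\ln g)$ with $\varphi$ continuous and periodic, and let $\lambda \to 0$. For any fixed $T$, the probability of a shunting input in $[-T,T]$ tends to zero. In its absence, $-\ln g(t)$ grows with unit slope. Moreover, $-\ln g(-T)$ is the sum of the time since the last input, which is exponential with mean $1/\lambda$, and an independent variable. Modulo the period it becomes uniformly distributed. Since $\varphi$ is bounded, $\Psi f(g)$ converges in law and with its moments to $\Psi\varphi(t + \vartheta)$, with a uniform phase $\vartheta$. Finally, $\Psi\varphi \to \varphi$ uniformly as $\kappa \to \infty$.

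A diagonal sequence of cells now approximates $\varphi(t + \vartheta)$ in law and with its second moments, and so the covariances converge. For $\varphi(t) = \cos(\omega t)$, L\'evy's continuity theorem shows that the normalized spectra converge to a point mass at $\omega$.

Periodic signals with uniform phase are, in turn, dense among stationary processes; cf.\ \cite{Parthasarathy61} for discrete time. To see this, let $U$ be stationary with continuous paths. Concatenate $N$ independent pieces of $U$ of length $T$, join them cyclically by linear segments of unit length, and continue periodically. Consider a bounded continuous functional of a finite time window. Only a fraction $O(1/T)$ of the phases puts a joint into the window. By the law of large numbers, the phase average of the functional is almost surely within $O(1/T)$ of its mean for $U$ as $N \to \infty$. For any finite set of such functionals, some realization is thus as good an approximation as desired.

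\begin{theorem}
\label{th_three}
Fix $s_- < s_0 < s_+$, and let $U$ be any strictly stationary real process with continuous paths. There are passive cells with two compartments, exponential waveforms, and reversal potentials in $\{s_-,s_0,s_+\}$, and numbers $a_n > 0$, such that the somatic potentials satisfy
\begin{equation}
\frac{V_o^{(n)} - s_0}{a_n} \ \longrightarrow \ U
\end{equation}
in law, for the topology of uniform convergence on compact time intervals. Moreover, for all $\omega > 0$, $Q \ge 2$, and $\beta \in (0,1)$, some cell of this kind has $P_o(\omega,Q) \ge \beta \, {\rm var}(V_o) > 0$.
\end{theorem}

In physical terms, each shunting input starts a sweep through the scale of conductances. As the shunt decays, it uncovers one class of fast synapses after another, and the soma reports their average effect. If excitatory and inhibitory classes alternate suitably in strength, the potential oscillates, although every conductance transient is monotone after its onset.

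\section{Summary and discussion}

I have studied how rhythmic the potential of a passive cell can be under independent Poisson input with unimodal conductance transients. Coherence itself is unlimited. The amplitude of an oscillation of coherence $Q$, however, is at most of order $\Delta Q^{-1/2} (\ln Q)^{3/2}$, and networks with loops reach the order $\Delta Q^{-1/2}$. With synapses at the two extreme reversal potentials only, correlations are nonnegative. With a third reversal potential, the shape of small fluctuations is unconstrained.

These are statements of principle. The constants of Secs.\ \ref{timing} and \ref{spectrum} improve on the trivial bound $P_x \le \Delta^2/4$ only for $Q$ of order $10^7$, so Eq.\ (\ref{main_P}) is a scaling law and not yet a test for recordings. Likewise, the cells of Secs.\ \ref{sharp} and \ref{three} have extreme ratios of conductances or capacitances, and I do not claim that real neurons operate in this way.

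Three questions are left open. One is whether the logarithms in Eq.\ (\ref{main_P}) are needed. Another is whether a tree can carry a prominent spectral line at the amplitude reached with loops. The third concerns inputs that activate several compartments at once, to which the proof of Lemma \ref{lem_timing} does not apply.

\subsection{Limits on stochastic oscillations}

The coherence of oscillations in Markov systems has been related to the number of states, the driving force, and the dissipation \cite{Barato17,Oberreiter22,Gu26}. Those limits recede as the system grows larger or dissipates more. Theorem \ref{th_bound} is of another type, since neither more compartments nor larger synaptic currents relax it.

Its proof combines two facts. A reciprocal network returns charge to a site with a completely monotone distribution of delays, a classical property of reversible chains \cite{Keilson79}. And however many inputs are active, only one of them supplies the first mark. The second fact parallels the bounded total influence of decision lists in the theory of Boolean functions \cite{ODonnell14}. To my knowledge, Lemma \ref{lem_timing} and its consequence for spectra have not been obtained before.

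\subsection{Oscillations in passive neurons}

The closest exact results concern a single compartment. Wolff and Lindner calculated moments and the autocorrelation under exponential conductance shot noise \cite{Wolff08,Wolff10}. Brigham and Destexhe obtained joint cumulants for general waveforms and variable rates \cite{Brigham15}, and Becker {\em et al.}\ treated the variance under synchronous input \cite{Becker24}. These works evaluate the statistics of a given model. They do not delimit the spectra that the class of passive cells can produce. The common effective-time-constant approximation \cite{Richardson05} replaces the cell by a fixed linear filter and therefore omits the mechanism of Sec.\ \ref{three}.

The model of Ref.\ \cite{Hillenbrand02} has PSPs of rise time $\tau$ and an amplitude factor $\gamma < 4/e$. It can be written as
\begin{equation}
\left( 1 + \tau \frac{d}{dt} \right)^2 V = e \gamma \tau \sum_i \left[ s_i - V(t_i) \right] \delta(t - t_i) \ .
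\end{equation}
For Poisson input of rate $\lambda$, the right side is $e \gamma \tau \lambda (\smean{s} - V)$ plus uncorrelated noise. The spectrum is hence proportional to $|(1 + i \xi \tau)^2 + e \gamma \lambda \tau|^{-2}$. As $\lambda \to \infty$, it forms a line of half-width $1/\tau$ at the frequency $(e \gamma \lambda/\tau)^{1/2}$. The variance computed in Ref.\ \cite{Hillenbrand02} tends to $e \gamma \, {\rm var}(s)/(4 - e \gamma)$. Coherence thus diverges at finite amplitude.

By Theorem \ref{th_bound}, no family of passive cells with a bounded range of reversal potentials reproduces this limit. Equation (\ref{main_C}) applies also to distinct compartments, and so it excludes waves whose correlations keep a fixed amplitude over ever more cycles. The qualitative proposal that noise can create a rhythm without any pacemaker, on the other hand, is borne out by Theorem \ref{th_three}. As in Ref.\ \cite{Hillenbrand02}, the decisive ingredient is a diversity of reversal potentials, though the mechanism is different.

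\subsection{Hyperpolarizing input}

Hyperpolarization-induced activity was demonstrated in Ref.\ \cite{Hillenbrand02} with two reversal potentials on either side of rest. That is the setting of Theorem \ref{th_two}. In the cable equations, with the excitatory input held fixed, the added inhibition cannot raise any trajectory. It can neither lengthen the time spent above a threshold nor bring the first crossing forward. In this setting, the effect requires something that Eq.\ (\ref{cable}) lacks, such as PSPs that overshoot their reversal potential or voltage-gated currents. The theorem makes no statement on dynamics with a reset after spikes.

\appendix
\section{}

Here we prove Eq.\ (\ref{bridge}). By translation we may take $A = [0,T]$, with $0 < T \le n \delta$. For a walker started at $y$,
\begin{equation}
b(u) = \frac{G(u)}{p(T)} \ , \quad G(u) := \E\left[ e^{-H(u;[0,T])} \, \one\{X_T = y\} \right] \ .
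\end{equation}
We may assume $h$ to be continuously differentiable, since $h$ is an $L^1$ limit of such functions with mode at zero, and $b$ then converges pointwise.

We first simplify the network. Let ${\cal L}_0$ be the generator of the walker with row and column $y$ deleted. By Eq.\ (\ref{recip}), it is self-adjoint and negative definite for the weights $c_x$. Excursions from $y$ of length $l$ occur with the rate density
\begin{equation}
\sum_{x,x' \ne y} q_{yx} \left[ e^{l {\cal L}_0} \right]_{xx'} q_{x'y} = \frac{1}{c_y} \sum_{x,x' \ne y} c_x \, q_{xy} \left[ e^{l {\cal L}_0} \right]_{xx'} q_{x'y} = \sum_i \beta_i \, \theta_i \, e^{-\theta_i l} \ ,
\end{equation}
with $\beta_i,\theta_i > 0$ by the spectral theorem. Now $G$ and $p$ depend only on the law of the times spent at $y$. We may therefore replace the network by a star, in which $y$ jumps to leaf $i$ at rate $\beta_i$ and leaf $i$ returns at rate $\theta_i$. This chain is again reversible. Call its generator ${\cal L}$, and let $\Pi$ be the projector on the site $y$.

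For $a \ge 0$, the function $p_a(v) := [e^{v ({\cal L} - a \Pi)}]_{yy}$ is a positive mixture of nonincreasing exponentials. It is thus nonincreasing and log-convex. For $p = p_0$, this implies
\begin{equation}
\label{logconv}
T \, \frac{|p'(T)|}{p(T)} \le 2 \ln \rho(T) \le 2 \ln n + \frac{2 \rho(T)}{n} \ .
\end{equation}

Fix $u \in (0,T)$, and let dots denote derivatives with respect to $v$. With ${\cal M}_v := {\cal L} - h(v - u) \Pi$, define a row vector $\psi_v$ and a column vector $w_v$ by
\begin{equation}
\dot\psi_v = \psi_v {\cal M}_v \ , \quad \dot w_v = -{\cal M}_v w_v \ , \quad \psi_0(x) = w_T(x) = \one\{x = y\} \ .
\end{equation}
Let $\bar\psi$ and $\bar w$ be the solutions for $h = 0$. Entrywise, $0 \le \psi \le \bar\psi$ and $0 \le w \le \bar w$. For all $v$ we have $\psi_v w_v = G(u)$ and $\bar\psi_v \bar w_v = p(T)$. Put ${\cal E}(v) := -\psi_v {\cal M}_v w_v = -\dot\psi_v w_v$. Differentiation and Duhamel's formula give
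\begin{equation}
\label{energy}
\dot{\cal E}(v) = h'(v - u) \, \psi_v(y) \, w_v(y) \ , \quad G'(u) = \int_0^T dv \, \dot{\cal E}(v) = {\cal E}(T) - {\cal E}(0) \ .
\end{equation}
In particular, ${\cal E}$ is nondecreasing on $[0,u]$. Since $b$ is bounded, an upper bound on $G'$ will suffice to control its variation.

The key is the entrywise inequality
\begin{equation}
\label{onesided}
\dot\psi_v \le \psi_v / v \quad \mbox{for $0 < v \le u$.}
\end{equation}
For any constant $a \ge 0$, Duhamel's formula reads
\begin{equation}
\psi_v(y) = p_a(v) + \int_0^v dv' \left[ a - h(v' - u) \right] \psi_{v'}(y) \, p_a(v - v') \ .
\end{equation}
Differentiate in $v$, and only then set $a = h(v - u)$. The boundary term vanishes. The bracket is nonnegative for $v' \le v \le u$, and $p_a' \le 0$. Hence $\psi_v(y)$ is nonincreasing on $[0,u]$. For a leaf,
\begin{equation}
\frac{\psi_v(i)}{v} = \beta_i \int_0^1 d\alpha \, \psi_{\alpha v}(y) \, e^{-\theta_i (1 - \alpha) v}
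\end{equation}
is then nonincreasing as well. This proves Eq.\ (\ref{onesided}). For $h = 0$ the argument holds at all times. By reversibility, $\bar w_v(x)$ is a positive constant times $\bar\psi_{T-v}(x)$, so that
\begin{equation}
\label{onesided_w}
\dot{\bar w}_v + \frac{\bar w_v}{T - v} \ge 0 \ .
\end{equation}

We now bound ${\cal E}$ from above. For $0 < v \le u$, Eqs.\ (\ref{onesided}) and (\ref{onesided_w}) allow us to replace first $w$ by $\bar w$ and then $\psi$ by $\bar\psi$:
\begin{eqnarray}
{\cal E}(v) & \le & \left( \frac{\psi}{v} - \dot\psi \right) w \ \le \ \left( \frac{\psi}{v} - \dot\psi \right) \bar w \ \le \ \frac{p(T)}{v} - \frac{d}{dv} (\psi \bar w) + \psi \dot{\bar w} \ , \\
\psi \dot{\bar w} & \le & \psi \left( \dot{\bar w} + \frac{\bar w}{T - v} \right) \ \le \ \bar\psi \left( \dot{\bar w} + \frac{\bar w}{T - v} \right) \ = \ |p'(T)| + \frac{p(T)}{T - v} \ .
\end{eqnarray}
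Average over $v \in [u/3,2u/3]$. There $1/v + 1/(T - v) \le 9/(2u)$, and the total derivative contributes at most $3 p(T)/u$. As ${\cal E}(0) \le {\cal E}(v)$, we find ${\cal E}(0) \le 8 p(T)/u + |p'(T)|$. Reversing time maps the problem to one of the same form, with $u$ replaced by $T - u$ and ${\cal E}(v)$ by ${\cal E}(T - v)$. Hence
\begin{equation}
\label{upper}
{\cal E}(T) \le \frac{8 \, p(T)}{T - u} + |p'(T)| \ .
\end{equation}

For a lower bound on ${\cal E}(0)$, let $d \le u < 2d$. Equation (\ref{onesided}) gives $-{\cal E}(d) \le p(T)/d \le 2 p(T)/u$. Let $b_d(u)$ be the mean of $e^{-H(u;[0,d])}$ for the bridge on $[0,T]$. Since $\partial_u H(u;[0,d]) \le 0$, Eq.\ (\ref{energy}) yields
\begin{equation}
\label{lower}
{\cal E}(d) - {\cal E}(0) = \E\left[ -\partial_u H(u;[0,d]) \, e^{-H(u;[0,T])} \, \one\{X_T = y\} \right] \le p(T) \, b_d'(u) \ .
\end{equation}
Combining Eqs.\ (\ref{energy}), (\ref{upper}), and (\ref{lower}), we obtain
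\begin{equation}
b'(u) \le \frac{8}{T - u} + \frac{2}{u} + \frac{|p'(T)|}{p(T)} + b_d'(u) \quad \mbox{for $d \le u < \min(2d,T)$.}
\end{equation}
All terms on the right are nonnegative.

We integrate over $[\delta,T - \delta]$, using $d = \delta, 2\delta, 4\delta, \ldots$ in turn. At most $\log_2 n \le 1.5 \ln n$ values of $d$ are needed, and each $b_d$ increases by at most 1. By Eq.\ (\ref{logconv}), the positive variation of $b$ on this interval is at most $13.5 \ln n + 2 \rho(T)/n$. Since $0 \le b \le 1$, its total variation there is at most $1 + 27 \ln n + 4 \rho(T)/n$.

On each of $(-\infty,0]$ and $[T,\infty)$, the function $b$ is monotone by unimodality of $h$, which adds at most 2. At most four grid steps meet $(0,\delta)$ or $(T - \delta,T)$, and each adds at most 1. For $T \le 2\delta$, these are the only contributions. Summing up gives Eq.\ (\ref{bridge}).

\begin{thebibliography}{99}

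\bibitem{Destexhe03} A. Destexhe, M. Rudolph, and D. Par\'e, Nat. Rev. Neurosci. {\bf 4}, 739 (2003).

\bibitem{Hutcheon00} B. Hutcheon and Y. Yarom, Trends Neurosci. {\bf 23}, 216 (2000).

\bibitem{Richardson03} M. J. E. Richardson, N. Brunel, and V. Hakim, J. Neurophysiol. {\bf 89}, 2538 (2003).

\bibitem{Hillenbrand02} U. Hillenbrand, Phys. Rev. E {\bf 66}, 021909 (2002).

\bibitem{Rall64} W. Rall, in {\em Neural Theory and Modeling}, edited by R. F. Reiss (Stanford University Press, Stanford, 1964), p. 73.

\bibitem{Abbott91} L. F. Abbott, E. Farhi, and S. Gutmann, Biol. Cybern. {\bf 66}, 49 (1991).

\bibitem{Last17} G. Last and M. Penrose, {\em Lectures on the Poisson Process} (Cambridge University Press, Cambridge, 2017), Chaps. 4, 19, and 20.

\bibitem{Harris60} T. E. Harris, Proc. Cambridge Philos. Soc. {\bf 56}, 13 (1960).

\bibitem{Parthasarathy61} K. R. Parthasarathy, Illinois J. Math. {\bf 5}, 648 (1961).

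\bibitem{Barato17} A. C. Barato and U. Seifert, Phys. Rev. E {\bf 95}, 062409 (2017).

\bibitem{Oberreiter22} L. Oberreiter, U. Seifert, and A. C. Barato, Phys. Rev. E {\bf 106}, 014106 (2022).

\bibitem{Gu26} J. Gu, Phys. Rev. E {\bf 113}, 064130 (2026); arXiv:2606.05498.

\bibitem{Keilson79} J. Keilson, {\em Markov Chain Models: Rarity and Exponentiality} (Springer, New York, 1979).

\bibitem{ODonnell14} R. O'Donnell, {\em Analysis of Boolean Functions} (Cambridge University Press, Cambridge, 2014).

\bibitem{Wolff08} L. Wolff and B. Lindner, Phys. Rev. E {\bf 77}, 041913 (2008).

\bibitem{Wolff10} L. Wolff and B. Lindner, Neural Comput. {\bf 22}, 94 (2010).

\bibitem{Brigham15} M. Brigham and A. Destexhe, Phys. Rev. E {\bf 91}, 062102 (2015); arXiv:1410.5930.

\bibitem{Becker24} L. A. Becker, B. Li, N. J. Priebe, E. Seidemann, and T. Taillefumier, Phys. Rev. X {\bf 14}, 011021 (2024); arXiv:2304.09280.

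\bibitem{Richardson05} M. J. E. Richardson and W. Gerstner, Neural Comput. {\bf 17}, 923 (2005).

\end{thebibliography}

\end{document}
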